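# Forecasting Generalization of Neural Networks through Diagram Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a network before paying for its training requires a prediction of how well it will generalize. We ask how many examples such a prediction needs when the network learns features. We consider gradient flow on a bounded smooth loss, for networks with $d$ parameters whose depth and width stay fixed as the input dimension grows. The inputs are sub-Gaussian, and the data distribution is otherwise unknown.

For every fixed training time $T$ and accuracy, we show that the training and test losses reached with $N=\Omega(d)$ examples can be forecast from $d^{1-\beta}$ examples, for some $\beta>0$. This includes the regime $N\asymp d$, where the generalization gap need not vanish. It extends to smooth two-layer mean-field networks of any width.

When $d$ and $N/d$ are large enough in terms of $T$, the worst-case number of examples needed for a small constant accuracy is $d^{1-\exp(-T^{\Theta(1)})}$. The lower bound holds for a single sine neuron. For population gradient flow, $o(d)$ examples therefore suffice up to time $c\sqrt{\log\log d}$, while $\Omega(d)$ can be necessary from time $C(\log\log d)^2$ on.

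## 1 Introduction

A practical purpose of generalization theory is to judge a neural network (NN) without training it in full. Chen et al. [6] pursued this goal with the loss path kernel (LPK), which represents the loss of a network trained by gradient flow at any width. They derived a generalization bound from it. They also found that a simplified bound, estimated on 600 examples after one or two epochs, is a useful score for neural architecture search (NAS). This raises a basic question:

*Can a sample that is too small to train a feature-learning network reveal the test loss that the network will reach on a large one?*

For linear prediction, Kong & Valiant [10] showed that evaluation can take polynomially fewer examples than learning. Their method relies on the risk being a spectral function of a covariance matrix. A feature-learning network has no such formula, and its LPK depends on the very weights that a small sample cannot locate.

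We show that the answer is yes for bounded training time, and we quantify how the advantage is lost as training continues. The upper bounds unroll the dynamics into averages of inner products over small graphs, which we call *diagram moments*. Throughout, the loss is bounded and smooth, each example accesses the $d$ parameters through $q$ linear measurements, and these measurements are sub-Gaussian (Assumptions 1 and 2). Our contributions are:

- In Sec. 4.1, we show that for fixed $q$, time and accuracy, the training and test losses of gradient flow on $N=\Omega(d)$ examples can be forecast from $d^{1-\beta}$ examples. No convexity, linearization, independence of coordinates or label model is required.
- In Sec. 4.2 and 5, we take $q$ fixed, a small constant accuracy, and $d$ and $N/d$ large in terms of $T$. For $T\ge C$, the worst-case sample complexity lies between $c\,d^{1-\exp(-c\sqrt T)}$ and $d^{1-\exp(-CT^2)}$.
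- In Sec. 6, we extend both upper bounds to smooth two-layer mean-field networks of arbitrary width, and apply them to NAS over a fixed list of candidates.

Table 1: Approaches to predicting the performance of a trained model.

| | Kong & Valiant [10] | Mean-field limits [5, 9] | LPK bounds [6, 7] | **This paper** |
|---|---|---|---|---|
| Model | Linear | Fixed-width NN | General smooth NN | Smooth NN, fixed $q$ |
| Data | Structured inputs, unknown covariance | Specified random design and labels | i.i.d. | Any sub-Gaussian inputs, any labels |
| Output | Optimal risk | Limiting dynamics | Upper bound on the gap | Training and test loss, $\pm\varepsilon$ |
| Requires | $d^{1-\beta}$ examples | The data model or a full run | Training at full size | $d^{1-\beta}$ examples |

## 2 Related Work

**Trajectory-based generalization.** The bound of Chen et al. [6] takes a supremum over training sets. Chen et al. [7] use stability to obtain a bound computed from one run. Both concern the sample size at which the network is trained. Dynamical mean-field theory describes fixed-width networks exactly when $N\asymp d$ and time is bounded, under specified random designs [5, 9]. We work in that regime, but the distribution is unknown and cannot be learned from the available examples.

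**Prediction from small samples.** Learning curves are commonly predicted by fitting a parametric law [17] or from a kernel spectrum [4]. Recent work studies the extrapolation of ridge filters and uses simulation for nonlinear learners [18]. Orlitsky et al. [15] determine the range of extrapolation for counting unseen species. The closest results to ours are those of Dicker [8] and Kong & Valiant [10], who estimate the optimal linear risk from sublinear samples. The latter also treat a logistic model with Gaussian inputs. Our variance calculation extends their U-statistics on paths to arbitrary graphs.

**Diagrams, staircases and percolation.** Tree expansions of iterative algorithms appear in [3, 13], and our algebra of graph sums is that of traffic probability [11]. The additional ingredient here is that this algebra has generators that are sub-Gaussian after a mild truncation, without any independence between coordinates. Our hard distribution is inspired by staircase functions [2]. We analyze it by information percolation [1, 16], using a Hellinger bound on contraction coefficients from [14].

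## 3 Forecasting and Diagram Moments

### 3.1 Preliminaries

Let $\mathcal S=\{z_j\}_{j=1}^N$ be drawn i.i.d. from $\mu$. For $w\in\mathbb R^d$, write $L_{\mathcal S}(w)=\frac1N\sum_j\ell(w,z_j)$ and $L_\mu(w)=\mathbb E\,\ell(w,z)$. Gradient flow is
$$\dot w_t=-\nabla L_{\mathcal S}(w_t),\qquad w_0=0 .$$
The case $N=\infty$ means gradient flow on $L_\mu$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 1 (Model).** We have $\ell(w,z)=\phi(A_zw,z)$, where $A_z\in\mathbb R^{q\times d}$ is a known function of $z$ and $\phi\in[0,1]$. The gradient $\psi(h,z)=\nabla_h\phi(h,z)$ has norm at most 1 and is 1-Lipschitz in $h$.

**Assumption 2 (Data).** For all $v\in\mathbb R^d$ and $r\ge2$, $\ (\mathbb E\|A_zv\|^r)^{1/r}\le\sqrt{r/2}\,\|v\|$.

Since $\phi$ may depend on $z$ arbitrarily, any initialization can be absorbed into it. Other constants in the assumptions only rescale the time and the accuracy.

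For a network with first-layer weights $W$ and remaining weights $\theta$, take $A_zw=(W^\top x,\theta)$. Then $q$ does not depend on the input dimension. Consider, for example, a tanh network of any fixed depth and width, with a $[0,1]$-valued loss that has two bounded derivatives. The derivatives of $\phi$ grow polynomially in $\|\theta\|$, and gradient flow travels a distance of at most $\sqrt T$. A smooth cutoff in $\theta$ therefore gives Assumption 1, after rescaling time and accuracy by a polynomial in $T$.

The generalization gap need not be small in this setting. A sine neuron trained for constant time on $N=d$ isotropic Gaussian inputs with random labels lowers its training loss by a constant, while its test loss does not move.

### 3.2 Forecasters

**Definition 1 (Forecaster).** An $n$-example forecaster knows $\phi$, the map $z\mapsto A_z$, $N$ and $T$. It receives $n$ i.i.d. examples from $\mu$, either fresh or taken from $\mathcal S$, and outputs a number $\hat R$. It may be randomized. It forecasts a quantity $R$ *to accuracy $\varepsilon$* if $\mathbb E|\hat R-R|\le\varepsilon$ for every $\mu$ satisfying Assumption 2.

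### 3.3 From the Loss Path Kernel to Diagrams

Under Assumption 1, the LPK of [6] is
$$\mathsf K_T(z,z')=\int_0^T\psi(A_zw_t,z)^\top A_zA_{z'}^\top\,\psi(A_{z'}w_t,z')\,dt .$$
The middle factor is observable. The outer factors depend on
$$A_zw_t=-\int_0^t\frac1N\sum_jA_zA_{z_j}^\top\,\psi(A_{z_j}w_s,z_j)\,ds,$$
which has the same structure again. Repeated substitution, with polynomials in place of $\psi$, produces products of inner products along the edges of a graph. Let $a_1(z),\dots,a_q(z)$ be the rows of $A_z$.

**Definition 2 (Diagram moment).** A diagram $G$ is a connected multigraph, with loops allowed. Each end of an edge carries an index in $[q]$, and each vertex $v$ carries a known function $\omega_v(z)\in[-1,1]$. Define
$$H_G=\prod_v\omega_v(z_v)\prod_{\text{edges }\{(u,\alpha),(v,\alpha')\}}\langle a_\alpha(z_u),a_{\alpha'}(z_v)\rangle,\qquad m(G)=\mathbb E H_G,$$
where the $z_v$ are i.i.d. from $\mu$. If $G$ has $V$ vertices and $E$ edges, its cycle rank is $\kappa(G)=E-V+1$. Let $U_n(G)$ be the average of $H_G$ over all assignments of distinct examples, out of $n$, to the vertices.

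**Proposition 1.** *Under Assumption 2, if $G$ has at most $s\ge1$ edges and $n>s$, then*
$$|m(G)|\le(2s)^s d^{\kappa(G)},\qquad \operatorname{Var}\big(d^{-\kappa(G)}U_n(G)\big)\le\frac{(Cs)^{Cs}}{n}\max\{1,d/n\}^{s}.$$
*The variance bound also holds if one vertex is integrated against $\mu$ instead of being assigned an example.*

For fixed $s$, about $d^{1-1/(4s)}$ examples thus estimate every normalized moment to within $O(d^{-1/4})$.

## 4 Forecasting Gradient Flow

### 4.1 Training Loss, Test Loss and Generalization Gap

**Theorem 1 (Sublinear forecasting).** *For all $q,T,\gamma,\varepsilon>0$ there are $\beta>0$ and $d_0$ with the following property. Under Assumptions 1 and 2, if $d\ge d_0$ and $\gamma d\le N\le\infty$, then $L_{\mathcal S}(w_T)$ and $L_\mu(w_T)$ can both be forecast to accuracy $\varepsilon$ from at most $d^{1-\beta}$ examples.*

The forecasts are linear combinations of the statistics $U_n(G)$, clipped to $[0,1]$. Their coefficients do not depend on $\mu$. The theorem has two further consequences.

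- Subtracting the forecasts estimates the generalization gap itself, before almost all of the training set has been collected.
- To any fixed accuracy, finitely many diagram moments determine the losses at time $T$. Two sub-Gaussian distributions that share these moments have nearly the same losses.

The main difficulty is the reuse of training examples. Once $\psi$ is replaced by a polynomial, each example feeds a polynomial of its own preactivation back into itself. The resulting tails are too heavy for a further polynomial approximation. Appendix B avoids this by expressing each preactivation through leave-one-out variables with light tails, and approximating in those variables.

### 4.2 Dependence on Training Time

The proof of Theorem 1 gives no useful value of $\beta$. When $N/d$ is large, the exponent can be made explicit.

**Theorem 2 (Explicit exponent).** *Let $T\ge1$, $\varepsilon\le1/2$ and $\Gamma=\exp\big(C(T+\log(q/\varepsilon))^2\big)$. Under Assumptions 1 and 2, if $\log d\ge\Gamma$ and $\Gamma d\le N\le\infty$, then $L_\mu(w_T)$ can be forecast to accuracy $\varepsilon$ from at most $d^{1-1/\Gamma}$ examples.*

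Here the diagrams are trees of depth $O(T+\log(1/\varepsilon))$. For least squares the gradient is affine, and the corresponding trees are paths. Nonlinearity makes them branch, so their size is exponential in their depth. The next section shows that this growth cannot be avoided.

## 5 Limits of Forecasting

Consider one sine neuron with the halved hinge loss,
$$\ell(w,(x,y))=\tfrac12\big(1-y\sin\langle w,x\rangle\big),\qquad y\in\{\pm1\}. \tag{1}$$
It satisfies Assumption 1 with $q=1$ and $A_z=x^\top$.

**Theorem 3 (Lower bound).** *Let $T\ge C$, $d\ge C$ and $e^{CT}d\le N\le\infty$. For the model (1), forecasting $L_\mu(w_T)$ to accuracy $1/500$ requires at least $c\,d^{1-\exp(-c\sqrt T)}$ examples.*

The hard distribution hides $J\asymp\sqrt T$ directions, each linked quadratically to the previous one. Gradient flow finds them in turn, and a sign attached to the last direction decides the final loss. A forecaster needs two pieces of evidence about one direction to obtain one piece about the next. To learn the sign, it needs a configuration of $2^J$ mutually linked examples. The bound is information-theoretic, so it allows unlimited computation.

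**Corollary 1 (Forecasting horizon).** *Fix $q$ and $\varepsilon\le1/500$, let $N=\infty$, and let $d$ be large. If $1\le T\le c\sqrt{\log\log d}$, then $d\,e^{-\sqrt{\log d}}$ examples suffice to forecast $L_\mu(w_T)$ to accuracy $\varepsilon$ for every model satisfying Assumption 1. If $T\ge C(\log\log d)^2$, then the model (1) requires $\Omega(d)$ examples.*

*Proof.* In the first case $\Gamma\le\sqrt{\log d}$. In the second case $\exp(-c\sqrt T)\le1/\log d$. ∎

## 6 Case Study & Use Case

### 6.1 Two-layer NNs of Any Width

Let $f(z)=\frac1M\sum_{i=1}^M g(A_zw^i,z)$, where each unit has parameters $w^i\in\mathbb R^d$ and an arbitrary known initialization. Let the loss be a $[0,1]$-valued function of $f(z)$ and $z$. Assume that $g$, its first two derivatives, and the first two derivatives of the loss are bounded by 1. Train by the mean-field gradient flow $\dot w^i=-M\nabla_{w^i}L_{\mathcal S}$.

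**Corollary 2.** *Under Assumption 2, Theorems 1 and 2 hold for this network, with $d$ the number of parameters per unit and with constants independent of $M$.*

### 6.2 NAS

Suppose that $K$ candidate architectures each satisfy the hypotheses of Theorem 1 or Corollary 2, with at most $d$ parameters (per unit in the latter case). Forecast each test loss to accuracy $\varepsilon/(2K)$ on one shared sample, and select the smallest forecast. The selected network's test loss exceeds the best by at most twice the sum of the forecast errors, hence by at most $\varepsilon$ in expectation. For fixed $K$, this takes $d^{1-\beta}$ examples.

## 7 Conclusion and Future Work

For smooth fixed-width networks on sub-Gaussian data, the outcome of bounded-time gradient flow can be forecast from polynomially fewer than $d$ examples. For population gradient flow, the worst-case saving disappears at time $(\log\log d)^{\Theta(1)}$.

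Several questions remain open. The powers $\sqrt T$ and $T^2$ do not match, and we have no comparable explicit upper bound when $N$ is close to $d$. ReLU activations and deep networks of growing width are not covered. Finally, the results are asymptotic. The forecasters sum over $n^{O(s)}$ tuples of examples with a very large $s$, and we make no claim that they are practical.

# Appendices

## A Proofs of Basic Estimates

### A.1 Proof of Proposition 1

Fix a spanning tree of $G$. Expand each of the other $\kappa(G)$ edges in the standard basis, as $\langle a,a'\rangle=\sum_{l\le d}\langle a,e_l\rangle\langle e_l,a'\rangle$. A vertex $v$ of degree $k$ contributes the multilinear form
$$(v_1,\dots,v_k)\mapsto\mathbb E\Big[\omega_v(z)\prod_{i\le k}\langle a_{\alpha_i}(z),v_i\rangle\Big].$$
By Hölder's inequality and Assumption 2, this form is at most $k^{k/2}$ in absolute value on unit vectors.

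Each of the $d^{\kappa(G)}$ terms contracts these forms along the tree, with unit vectors in the remaining slots. Contracting a leaf gives a vector whose norm is at most $k^{k/2}$ times the product of the norms of its inputs. Removing leaves one at a time therefore bounds the term by $\prod_vk_v^{k_v/2}\le(2s)^s$, where $k_v$ is the degree of $v$.

The variance of $U_n(G)$ is the average covariance of $H_G$ under two independent assignments. They share exactly $r$ examples with probability at most $(V^2/n)^r$. For $r=0$ the covariance is zero. For $r\ge1$ it is at most the expectation of the product, since the two means are equal. That expectation is the moment of a connected diagram with $2E$ edges and $2V-r$ vertices, whose cycle rank is $2\kappa(G)+r-1$. Hence
$$\operatorname{Var}\big(d^{-\kappa(G)}U_n(G)\big)\le(4s)^{2s}\sum_{r=1}^V(V^2/n)^rd^{r-1}.$$
The claim follows from $V\le s+1$. An integrated vertex is never shared, and the same argument applies. ∎

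### A.2 Polynomial Approximation

**Lemma 1.** *Let $R\ge1$ and $0<\delta<1$. Let $g(\cdot,z)$ be a family of vector-valued functions on $\mathbb R^p$, each bounded by 1 and 1-Lipschitz. There are polynomials $P(\cdot,z)$ of degree at most $D=\lceil C(pR/\delta)^2\rceil$ such that*
$$\mathbb E\|P(X,z)-g(X,z)\|^2\le\delta^2$$
*for every joint law of $(X,z)$ with $(\mathbb E\|X\|^r)^{1/r}\le R\sqrt r$ for all $r\ge2$. In each coordinate of $P$, the suprema over $z$ of the absolute coefficients sum to at most $\exp(Cp^2/\delta)$.*

*Proof.* The density proportional to $(\sin(t/4)/t)^4$ has finite variance, and its Fourier transform is supported in $[-1,1]$. Let $Y$ have i.i.d. coordinates with this density. Put $g_1(x,z)=\mathbb E\,g(x+Y/\lambda,z)$ with $\lambda=C\sqrt p/\delta$. Then $\|g_1-g\|\le\delta/2$, and $g_1(\cdot,z)$ has spectrum in the ball of radius $\Omega=\lambda\sqrt p$.

By Bernstein's inequality for band-limited functions, each unit directional derivative multiplies the supremum norm by at most $\Omega$. Let $P$ be the Taylor polynomial of $g_1$ of degree $D$ at zero. The coefficient of $x^\alpha$ is at most $\Omega^{|\alpha|}/\alpha!$, and these bounds sum to at most $e^{p\Omega}$.

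The remainder is at most $(\Omega\|x\|)^{D+1}/(D+1)!$, uniformly in $z$. At $x=X$, its $L^2$ norm is at most $\big(e\sqrt2\,\Omega R/\sqrt{D+1}\big)^{D+1}\le2^{-D}\le\delta/2$. ∎

### A.3 Regularity of the Flow

Write $A_j=A_{z_j}$, and let $\bar w_t$ be the population flow.

**Lemma 2.** *Let $\Lambda=C(1+d/N)$. The event $\mathcal E=\{\|\frac1N\sum_jA_j^\top A_j\|\le\Lambda\}$ has probability at least $1-e^{-N}$. On $\mathcal E$, for all vectors $e_j\in\mathbb R^q$,*
$$\Big\|\frac1N\sum_jA_j^\top e_j\Big\|^2\le\frac\Lambda N\sum_j\|e_j\|^2. \tag{2}$$
*Consequently $\|\nabla L_{\mathcal S}\|\le\sqrt\Lambda$ and $\nabla L_{\mathcal S}$ is $\Lambda$-Lipschitz. The population versions hold with $\Lambda=1$. If $N\ge d$, then*
$$\mathbb E|L_\mu(w_T)-L_\mu(\bar w_T)|\le Te^{CT}\sqrt{d/N}+e^{-N}. \tag{3}$$

*Proof.* For a unit vector $v$, Assumption 2 gives $\mathbb E\|A_zv\|^{2r}\le r^r$ for integers $r\ge1$. Hence $\mathbb E\exp(\|A_zv\|^2/(2e))\le2$. Apply Chernoff's bound on a $1/4$-net of size $9^d$. The operator norm then exceeds $2t$ with probability at most $9^d2^Ne^{-Nt/(2e)}$, which proves the first claim.

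Inequality (2) follows by duality and the Cauchy–Schwarz inequality. Its population version uses $\mathbb E\|A_zv\|^2\le\|v\|^2$.

On $\mathcal E$, Grönwall's inequality gives
$$\|w_T-\bar w_T\|\le e^{\Lambda T}\int_0^T\|\nabla L_{\mathcal S}(\bar w_t)-\nabla L_\mu(\bar w_t)\|\,dt.$$
The integrand has second moment at most $\mathbb E\|A_z\|_F^2/N\le d/N$. Since $L_\mu$ is 1-Lipschitz and lies in $[0,1]$, (3) follows. ∎

## B Complete Proof of Theorem 1

The case $N=\infty$ follows from Theorem 2, after scaling down the loss if $T<1$. So let $N$ be finite. In this appendix, $O(\cdot)$ is uniform in $d$, $N\ge\gamma d$, $\mu$ and the model. It may depend on $q,T,\gamma$, the chosen tolerances and the sizes of the diagrams.

### B.1 Diagram Polynomials

For a diagram $G$ with $E$ edges and a distinguished root, define the rooted sum
$$G[j]=N^{-E}\sum H_G,$$
taken over all assignments of training examples to vertices that give $z_j$ to the root. Repetitions are allowed.

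A *diagram polynomial* $f[j]$ is a linear combination of rooted sums, with coefficients independent of $\mu$. Its *size* is the maximum of its number of terms, numbers of edges and absolute coefficients. Diagram polynomials are closed under the following operations, with size bounded in terms of the original sizes:

- products, by gluing the roots;
- multiplication by a bounded function of $z_j$;
- the map $f\mapsto\frac1N\sum_iA_jA_i^\top f[i]$ on $\mathbb R^q$-valued polynomials, by attaching a new root.

Grouping assignments by their pattern of repetitions gives
$$\frac1N\sum_jG[j]=\sum_{G'}\frac{N(N-1)\cdots(N-V'+1)}{N^{E+1}}\,U_N(G'), \tag{4}$$
where $G'$ ranges over the diagrams obtained by merging vertices, and $V'$ is its number of vertices. Each coefficient is known and is at most $N^{-\kappa(G')}\le(\gamma d)^{-\kappa(G')}$. Proposition 1 now gives:

**Fact.** *If $f$ has size at most $s$, then $\frac1N\sum_jf[j]$ has mean $O(1)$ and variance $O(1/d)$. Replacing $U_N$ by $U_n$ in (4), with $n=\lfloor d^{1-1/(4s)}\rfloor$, estimates it with root mean square error $O(d^{-1/4})$.*

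### B.2 Closure under Nonlinear Functions

**Lemma 3.** *Let $f$ be an $\mathbb R^q$-valued diagram polynomial of size at most $s$. Let $g(\cdot,z)$ be bounded by 1 and 1-Lipschitz, with values in $\mathbb R$ or $\mathbb R^q$. For every $\delta\in(0,1)$ there is a diagram polynomial $f'$, of size bounded in terms of $s,q,\gamma,\delta$, such that*
$$\mathbb E\|f'[j]-g(f[j],z_j)\|^2\le\delta^2+O(d^{-1/2}).$$

*Proof.* **Generators.** Split a rooted sum according to the set $B$ of vertices assigned the index $j$. Each part is the product of a bounded function of $z_j$ and factors of two kinds:

1. An edge inside $B$ contributes an entry of $A_jA_j^\top/N$.
2. A connected component of $G-B$, with its $k\ge1$ edges to $B$, contributes a sum over assignments of indices other than $j$ to that component. Each edge is weighted by $1/N$.

Collect all such factors in a vector $X[j]$ of dimension $O(1)$. Then $f[j]=F(X[j],z_j)$, where $F(\cdot,z)$ is a polynomial with bounded degree and coefficients. Conversely, each coordinate of $X[j]$ is a diagram polynomial, by inclusion–exclusion over the vertices assigned $j$.

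**Light tails.** Let $\rho=8/\delta$ and $\chi(z)=\mathbf 1\{\|A_z\|_F\le\rho\sqrt d\}$. By Markov's inequality, $\mathbb P(\chi=0)\le\rho^{-2}$. When $\chi(z_j)=1$, factors of the first kind are at most $\rho^2/\gamma$ in absolute value.

A factor of the second kind equals
$$N^{-k/2}\,\mathcal T[a_{\alpha_1}(z_j),\dots,a_{\alpha_k}(z_j)]$$
for a tensor $\mathcal T$ that does not depend on $z_j$. The quantity $Y=\|\mathcal T\|_F^2/N$ is a sum of the form (4) over the other $N-1$ examples. Its diagram consists of two copies of the component joined by $k$ edges, so it is connected. Thus $Y$ has mean $O(1)$ and variance $O(1/d)$. By Chebyshev's inequality, all these quantities $Y$ are $O(1)$ on an event $\mathcal B$ that is independent of $z_j$ and has probability $1-O(1/d)$.

When $\chi(z_j)=1$, the absolute value of the factor is at most
$$(\rho/\sqrt\gamma)^{k-1}N^{-1/2}\,\|\mathcal T[a_{\alpha_1}(z_j),\cdot,\dots,\cdot]\|_F .$$
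The squared Frobenius norm here is a sum of squared linear forms in $a_{\alpha_1}(z_j)$. By Minkowski's inequality and Assumption 2, the norm has conditional $L^r$ norm at most $\sqrt{r/2}\,\|\mathcal T\|_F$. Therefore $X'=\chi(z_j)\mathbf 1_{\mathcal B}X[j]$ satisfies $(\mathbb E\|X'\|^r)^{1/r}\le R\sqrt r$ for all $r\ge2$, with $1\le R=O(1)$.

**Approximation.** Let $\Pi$ be the projection onto the ball of radius $\rho R$. Then $\mathbb P(\Pi X'\ne X')\le2/\rho^2$. The maps $x\mapsto g(F(\Pi x,z),z)$ are bounded by 1 and $O(1)$-Lipschitz. After rescaling, Lemma 1 gives polynomials $P(\cdot,z)$ that approximate them at $X'$ with $L^2$ error at most $\delta/2$. Set
$$f'[j]=\chi(z_j)P(X[j],z_j).$$
This is a diagram polynomial of bounded size.

On $\mathcal B$, its $L^2$ error is at most $\delta/2+2\sqrt2/\rho+1/\rho\le\delta$. The function $\|f'[j]\|^4$ is also a diagram polynomial, so its mean is $O(1)$ by the Fact and exchangeability. By the Cauchy–Schwarz inequality, $\mathcal B^c$ contributes $O(d^{-1/2})$ to the squared error. ∎

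### B.3 Approximating the Flow

Fix a step size $\eta$ with $T/\eta$ an integer, and put $\tilde w_0=0$. Suppose that $j\mapsto A_j\tilde w_k$ is a diagram polynomial. Let $f_k[j]$ approximate $\psi(A_j\tilde w_k,z_j)$ as in Lemma 3, and set
$$\tilde w_{k+1}=\tilde w_k-\frac\eta N\sum_jA_j^\top f_k[j].$$
Then $A_j\tilde w_{k+1}$ is again a diagram polynomial. Let $\Delta_k$ be the root mean square of the approximation errors over $j$, so that $\mathbb E\Delta_k\le\delta+o(1)$. On $\mathcal E$, Lemma 2 gives
$$\|\tilde w_{k+1}-w_{(k+1)\eta}\|\le(1+\eta\Lambda)\|\tilde w_k-w_{k\eta}\|+\eta\sqrt\Lambda\,\Delta_k+\eta^2\Lambda^{3/2}.$$
The last iterate $\tilde w$ therefore satisfies
$$\mathbb E\big[\|\tilde w-w_T\|\mathbf 1_{\mathcal E}\big]\le Te^{\Lambda T}\Lambda^{3/2}\big(\eta+\delta+o(1)\big). \tag{5}$$

For the training loss, apply Lemma 3 to $\phi(A_j\tilde w,z_j)$. Let $Z_{\rm tr}$ be the average of the resulting polynomial over $j$.

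For the test loss, apply Lemma 1 to $\phi$ with $R=T\sqrt\Lambda+1$, obtaining $Q$. Put $Z_{\rm te}=\int Q(A_z\tilde w,z)\,d\mu(z)$. On $\mathcal E\cap\{\|\tilde w-w_T\|\le1\}$ we have $\|\tilde w\|\le R$, so $|Z_{\rm te}-L_\mu(\tilde w)|\le\delta$.

Both losses are $\sqrt\Lambda$-Lipschitz on $\mathcal E$. By (5), for small enough $\eta,\delta$ and large $d$, each of $Z_{\rm tr}$ and $Z_{\rm te}$ is within $\varepsilon/4$ of the corresponding loss at $w_T$ with probability at least $1-\varepsilon/4$.

The Fact applies directly to $Z_{\rm tr}$. The variable $Z_{\rm te}$ is a combination of diagram sums whose root is integrated against $\mu$. Grouping the assignments of the other vertices gives coefficients at most $N^{V'-1-E}=N^{-\kappa(G')}$. By the last sentence of Proposition 1, $Z_{\rm te}$ has variance $O(1/d)$. Its mean is a known combination of the $m(G')$, which we estimate by the $U_n(G')$.

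Both variables are thus estimated to within $O(d^{-1/4})$ from $d^{1-1/(4s)}$ examples, where $s$ depends only on $q,T,\gamma,\varepsilon$. After clipping to $[0,1]$, the expected errors are at most $\varepsilon$ for large $d$. ∎

## C Complete Proof of Theorem 2

By (3), it suffices to forecast $L_\mu(\bar w_T)$ to accuracy $3\varepsilon/4$. Put $\delta=\varepsilon e^{-T}/4$ and $R=2T$. Let $P$ and $Q$ be the approximations of $\psi$ and $\phi$ from Lemma 1, of degree at most $D$.

**Picard iteration.** Define $u^0_t=0$ and
$$u^{r+1}_t=-\int_0^t\mathbb E\big[A_z^\top P(A_zu^r_s,z)\big]\,ds .$$
For $\|u\|\le R$, the population version of (2) gives
$$\|\mathbb E[A_z^\top P(A_zu,z)]-\nabla L_\mu(u)\|\le\delta.$$
By induction, $\|u^r_t\|\le(1+\delta)t\le R$ for $t\le T$. Since $\nabla L_\mu$ is 1-Lipschitz,
$$\|u^{r+1}_t-\bar w_t\|\le\int_0^t\big(\|u^r_s-\bar w_s\|+\delta\big)ds,$$
and hence
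$$\|u^r_t-\bar w_t\|\le\frac{t^{r+1}}{(r+1)!}+\delta(e^t-1).$$
Take $J=\lceil C(T+\log(1/\varepsilon))\rceil$. Then $Z=\mathbb E\,Q(A_zu^J_T,z)$ is within $\varepsilon/2$ of $L_\mu(\bar w_T)$.

**Expansion into trees.** Put $s_0=0$, $s_{r+1}=1+Ds_r$ and $B=Tq\exp(Cq^2/\delta)$. Expand $P$ into monomials, and write products of expectations using independent examples. By induction, $u^r_t$ is a linear combination of vectors $\mathbb E[a_\alpha(z_{\rm root})H_G]$ over rooted trees with at most $s_r$ vertices. The coefficients do not depend on $\mu$, and their absolute sum is at most $B^{s_r}$.

Likewise, $Z$ is a combination of moments of trees with at most $s=s_{J+1}\le D^{J+1}$ vertices. Its coefficients have absolute sum at most $B^s$.

**Estimation.** We have $\log s\le C(T+\log(q/\varepsilon))^2$. With a large enough constant in $\Gamma$, it follows that $\Gamma\ge Cs\log(Bs/\varepsilon)$. Let $n=\lfloor d^{1-1/\Gamma}\rfloor$. Then $n\ge d^{3/4}/2$ and $(d/n)^s\le2^sd^{1/4}$.

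Replace each $m(G)$ in $Z$ by $U_n(G)$. Trees have cycle rank zero, so Proposition 1 bounds the root mean square error by $B^s(Cs)^{Cs}d^{-1/4}$. This is at most $\varepsilon/4$ when $\log d\ge\Gamma$. ∎

## D Complete Proof of Theorem 3

### D.1 The Distribution

Fix an integer $J$ with $20\le J\le d/2$, and let $p=1/(2J)$. Choose disjoint blocks of coordinates, of sizes $d_k=\lfloor d/(2J)\rfloor$ for $k<J$ and $d_J=\lfloor d/2\rfloor$. The unknowns are a sign $b$ and one sign $\xi_e$ for each coordinate $e$. Let $u_k$ be the unit vector supported on block $k$ with entries $\xi_e/\sqrt{d_k}$.

An example has one or three *slots*. Each slot is assigned a block and an independent uniform sign $s_i$, as follows.

| Type | Probability | Blocks of the slots | Label $y$ |
|---|---|---|---|
| Initial | $p$ | $1$ | $s_1$ |
| Link $k$, for $1\le k<J$ | $p$ each | $k,k,k+1$ | $-s_1s_2s_3$ |
| Terminal | $1/2$ | $J,J,J$ | $-b\,s_1s_2s_3$ |

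The input is $x=\frac16\sum_i(s_iu_{k_i}+g_i)$, where $k_i$ is the block of slot $i$ and the $g_i$ are independent standard Gaussian vectors on those blocks. For a unit vector $v$ and $r\ge2$, the $L^r$ norm of $\langle v,x\rangle$ is at most $(3+\sqrt{3r})/6\le\sqrt{r/2}$. So Assumption 2 holds.

### D.2 Gradient Flow Finds the Sign

Let $w^{(k)}$ be the restriction of $w$ to block $k$, and put $\sigma_k=\sin(\langle w,u_k\rangle/6)\,e^{-\|w^{(k)}\|^2/72}$. A slot in block $k$ satisfies $\mathbb E[s\,e^{\mathrm i\langle w,su_k+g\rangle/6}]=\mathrm i\sigma_k$. Hence
$$\Psi(w):=1-2L_\mu(w)=p\sigma_1+p\sum_{k<J}\sigma_k^2\sigma_{k+1}+\frac b2\sigma_J^3 .$$
The span of the $u_k$ is invariant under the population flow. On this span, write $\tau_k=\langle w,u_k\rangle/6$ and $\sigma(\tau)=e^{-\tau^2/2}\sin\tau$. Then $\sigma_k=\sigma(\tau_k)$ and
$$\dot\tau_k=\frac1{72}\,\sigma'(\tau_k)\,\frac{\partial\Psi}{\partial\sigma_k}.$$

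Let $\tau^*\in(\pi/4,\pi/2)$ be the first positive zero of $\sigma'$. The box $[0,\tau^*]^J$ is invariant, because $\dot\tau_k\ge0$ at $\tau_k=0$ and $\dot\tau_k=0$ at $\tau_k=\tau^*$. We have $\sigma(\pi/4)>1/2$. Also $\sigma\le0.53$ on $[0,\tau^*]$, since $\sin\tau\le\tau e^{-\tau^2/6}$ there.

If $b=-1$, then $\Psi\le0.53p+0.53^3/2<1/10$ at all times.

If $b=1$, then $\partial\Psi/\partial\sigma_k\ge p\sigma_{k-1}^2$, with $\sigma_0=1$, and every $\tau_k$ is nondecreasing. Once $\sigma_{k-1}\ge1/2$, we have $\dot\tau_k\ge cp$ until $\tau_k$ reaches $\pi/4$. Each level thus takes time $O(J)$. At all times $T\ge CJ^2$, every $\sigma_k$ is at least $1/2$, so $\Psi\ge1/8$.

For $T\ge CJ^2$, the value $L_\mu(\bar w_T)$ therefore depends only on $b$, and its two values differ by at least $1/80$.

### D.3 Reduction to Erasures

Draw $b$ and the $\xi_e$ independently and uniformly. Give the forecaster each type, each label, and each summand $s_iu_{k_i}+g_i$ separately. Apart from types and labels, it then sees one observation $s_i\xi_e/\sqrt{d_k}+\mathcal N(0,1)$ for each slot $i$ and each coordinate $e$ in that slot's block $k$. The following known comparison [14, 16] replaces these observations by erasures.

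**Lemma 4.** *Let $X\in\{\pm1\}$ and $Y=\theta X+g$, where $g$ is standard Gaussian and independent of $(b,X)$. Then $I(b;Y)\le\theta^2I(b;X)$.*

*Proof.* Let $P_\pm$ be the two conditional densities of $Y$. When $\mathbb P(X=1)=t$, let $f(t)=I(X;Y)$ and let $h(t)$ be the entropy of $X$. Then
$$f''(t)=-\int\frac{(P_+-P_-)^2}{tP_++(1-t)P_-},\qquad h''(t)=-\frac1{t(1-t)}.$$
The Cauchy–Schwarz inequality gives $t(1-t)(\sqrt{P_+}+\sqrt{P_-})^2\le tP_++(1-t)P_-$. Thus
$$f''/h''\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2(1-e^{-\theta^2/2})\le\theta^2,$$
and $\theta^2h-f$ is concave. Put $t_b=\mathbb P(X=1\mid b)$. Then $I(b;Y)=f(\mathbb Et_b)-\mathbb Ef(t_b)$ and $I(b;X)=h(\mathbb Et_b)-\mathbb Eh(t_b)$. Jensen's inequality finishes the proof. ∎

An observation that reveals $X$ with probability $\theta^2$, and is otherwise erased, carries exactly $\theta^2I(b;X)$ of information about $b$. Apply Lemma 4 to one observation at a time, conditionally on all the others. The information about $b$ can only increase if each product $s_i\xi_e$ is instead revealed independently with probability $1/d_k$.

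Form a bipartite multigraph on examples and coordinates, with one edge for each revealed product. Given this graph and the types, all observations are products of independent uniform signs. So $b$ is independent of the observations unless it is identically equal to a product of some of them. Call this event $\mathcal D$. Then
$$I(b;\text{data})\le\mathbb P(\mathcal D)\log2. \tag{6}$$

### D.4 Recovering the Sign Requires a Large Tree

**Lemma 5.** *On $\mathcal D$, some component that meets block $J$ contains a cycle or at least $2^J$ examples. A double edge counts as a cycle.*

*Proof.* Choose observations whose product is $b$. Every sign other than $b$ belongs to a single component. We may therefore take the chosen observations within one component, with an odd number of terminal labels among them.

Call an example *active* if its label is chosen. Among the chosen edges, each coordinate has even degree. Each slot has odd degree if its example is active, and even degree otherwise. An active terminal example has edges, so the component meets block $J$.

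Suppose the component has no cycle. The chosen edges split into edge-disjoint paths that pair up the active slots. Each path stays within one block. Replace each path by a single edge between active examples. The result is a forest, since a cycle would give a closed trail in the original graph. Initial examples have degree 1 in this forest, and all other active examples have degree 3.

We claim that the branch beyond any edge of block $k$ has at least $2^{k-1}$ leaves. Argue by induction on the size of the branch. If the next vertex is a leaf, then $k=1$. Otherwise it has two further edges, both in blocks numbered at least $k-1$, which give at least $2\cdot2^{k-2}$ leaves. The three branches at an active terminal example therefore contain at least $2^J$ examples. ∎

We now bound the probabilities of the two alternatives. For a random example and a coordinate $e$ in block $k$, let $\nu_e$ be the number of its slots in block $k$, divided by $d_k$. The table in D.1 gives
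$$\sum_e\nu_e\le3,\qquad\mathbb E\nu_e\le6/d .$$
Given its type, the expected number of ordered tuples of distinct edges from an example to $e_1,\dots,e_l$ is at most $\prod_i\nu_{e_i}$. Put $\rho=18n/d$, and assume $\rho\le1/2$.

**Large components.** A component with at least $K$ examples contains a tree with exactly $K$ examples and at most $K-1$ coordinates, rooted at an example. There are at most $16^K$ rooted plane trees of this size.

For each shape, sum over embeddings from the leaves upward. The root contributes $n$. Each coordinate contributes at most 3, and each further example contributes at most $6n/d$. The probability of such a component is thus at most
$$16^Kn\rho^{K-1}\le d(16\rho)^K.$$

**Cycles.** The matrix $M=n\,\mathbb E[\nu\nu^\top]$ is positive semidefinite, with nonnegative entries and row sums at most $\rho$. Its diagonal sums to at most $\rho$ on each block. Hence the expected number of cycles with $l$ examples and a marked coordinate in block $k$ is at most
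$$\sum_{e\in\text{block }k}(M^l)_{ee}\le\rho^{l-1}\sum_{e\in\text{block }k}M_{ee}\le\rho^l .$$

Take a shortest path from the cycle to block $J$, and suppose it uses $r$ further examples. Choose the mark so that the path leaves the cycle at the marked coordinate or at the next example. Summing over such paths multiplies the expected count by at most $(1+3)\rho^r$. Each example changes the block number by at most one, so $r\ge J-k-1$.

The probability that a component meeting block $J$ has a cycle is therefore at most
$$\sum_{k\le J}\ \sum_{l\ge1}\ \sum_{r\ge(J-k-1)_+}4\rho^{l+r}\le C\rho .$$

### D.5 Conclusion

By Lemma 5,
$$\mathbb P(\mathcal D)\le C\rho+d(16\rho)^{2^J}.$$
This is at most $1/8$ if $n\le c\,d^{1-2^{-J}}$. By (6) and Pinsker's inequality, the laws of the data given $b=1$ and $b=-1$ are then within total variation distance $1/2$.

When $T\ge CJ^2$, the two population losses differ by at least $1/80$. Every forecaster thus has expected error at least $\frac12\cdot\frac1{80}\cdot\frac12=\frac1{320}$ for some choice of $(b,\xi)$. For $N\ge e^{CT}d$, (3) changes the target by at most $1/1000$ in expectation, so the error still exceeds $1/500$.

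Finally, take $J=\min\{\lfloor c\sqrt T\rfloor,\lfloor d/2\rfloor\}$, which is at least 20 when $T,d\ge C$. If the first term is the minimum, then $2^{-J}\le\exp(-c'\sqrt T)$ for an absolute constant $c'>0$. If the second is, then $d^{1-2^{-J}}\ge d/2$. The theorem follows in both cases. ∎

## E Complete Proof of Corollary 2

We use the standard coupling of a wide mean-field network with a narrow one, as in [12]. Sample $k$ units independently and uniformly from the $M$ units. Let $f^{(k)}_t$ be their average output along the wide network's trajectory. Given $\mathcal S$, we have $\mathbb E|f_t^{(k)}(z)-f_t(z)|^2\le1/k$ for every $z$.

Now consider the width-$k$ network initialized at the sampled units. In the coordinates $(w^i-w^i_0)/\sqrt k$, its mean-field flow is ordinary gradient flow. It satisfies Assumptions 1 and 2 with $kd$ parameters and $kq$ measurements, up to absolute constants. Its measurement matrix consists of $k$ diagonal copies of $A_z$. On the event $\mathcal E$ for a single copy, its empirical gradient is therefore $C\Lambda$-Lipschitz, uniformly in $k$.

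By (2), the sampled trajectories solve this flow up to a forcing term of norm at most
$$C\sqrt\Lambda\,\Big(\frac1N\sum_j|f_t^{(k)}(z_j)-f_t(z_j)|^2\Big)^{1/2}.$$
By Grönwall's inequality, the training and test losses of the two networks differ by at most $Ce^{C\Lambda T}/\sqrt k+e^{-N}$ in expectation.

Take $k=\lceil Ce^{C\Lambda T}/\varepsilon^2\rceil$ and forecast the narrow network. Theorem 1 applies with $\gamma/k$ in place of $\gamma$. In Theorem 2, $\Lambda$ is bounded by an absolute constant, so $\log k\le C(T+\log(1/\varepsilon))$. The factors of $k$ are absorbed by reducing $\beta$ in Theorem 1 and by enlarging the constant in $\Gamma$ in Theorem 2. ∎
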